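# Synthesising finite state strategies for Muller games: superexponential lower bounds under the ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular games are played by two players on a finite directed graph with vertex set $V$. The winner of a play depends on the vertices that it visits infinitely often. Liang, Khoussainov, and Xiao showed that these games can be decided in time $2^{|V|}$, up to polynomial factors. We prove that, under the Exponential Time Hypothesis (ETH), exponential time does not suffice to construct a winning strategy as a finite automaton, even when an automaton with one state exists.

More precisely, consider Muller games that are promised to have a memoryless winning strategy. Under the ETH, no algorithm outputs a winning automaton, of any size, in time $O((\log |V|)^{(1/2-\varepsilon)|V|})$. If the automaton must have at most $b^{|V|}$ states, for a constant $b\ge 1$, then under the ETH the optimal running time is $2^{\Theta(|V|\log |V|)}$. Under the Strong ETH, the memoryless strategy itself cannot be found in time $O(|V|^{(1-\varepsilon)|V|})$. This last bound also holds for Streett games.

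**Key words.** Regular games, Muller games, synthesis, finite state strategies, Exponential Time Hypothesis.

## 1. Introduction

Games on finite graphs model the interaction between a controller (Player 0) and its environment (Player 1). Two algorithmic problems come with every class of such games. The *decision problem* asks who wins. The *synthesis problem* asks for a winning strategy, usually in the form of a finite automaton.

Liang, Khoussainov, and Xiao [11] use dynamic programming over subarenas to decide six classes of games: Muller, McNaughton, coloured Muller, Rabin, Streett, and KL games. They call these *regular games*. Their algorithms run in time $2^{|V|}$ times a polynomial in the input size. Their paper names synthesis as the second part of solving a game, but its algorithms address the decision problem. We ask whether the exponential bound extends to synthesis.

One obstacle is well known. There are Muller games with $O(n)$ positions in which every winning strategy needs $n!$ states [4], so the output may be too long to write down. This leaves open the possibility of an algorithm that runs in exponential time whenever a small winning strategy exists. We show that the ETH excludes such an algorithm.

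We first give the definitions, and then state our results and compare them with earlier work.

### 1.1. Arenas, games, and finite state strategies

**Definition 1.1.** An **arena** is a finite directed graph $\mathcal A=(V_0,V_1,E)$. Its set of **positions** $V$ is the disjoint union of $V_0$ and $V_1$. Every edge joins the two parts, and every position has a successor. A **play** is an infinite path $\rho=v_0,v_1,\ldots$, where Player $\sigma$ selects $v_{i+1}$ when $v_i\in V_\sigma$. We write $\mathsf{Inf}(\rho)$ for the set of positions that occur in $\rho$ infinitely often.

**Definition 1.2.** We use two types of games on an arena $\mathcal A$.

1. A **Muller game** is given by a partition $(\mathcal F_0,\mathcal F_1)$ of $2^V$. Player 0 wins $\rho$ if $\mathsf{Inf}(\rho)\in\mathcal F_0$.
2. A **Streett game** is given by a list of pairs $(U,R)$ of subsets of $V$. Player 0 wins $\rho$ if $\mathsf{Inf}(\rho)$ meets $R$ for every pair $(U,R)$ such that $\mathsf{Inf}(\rho)$ meets $U$.

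Games are presented by listing the arena and the winning condition, and $|\mathcal G|$ denotes the length of this presentation. For Muller games we have $|\mathcal G|\le 2^{O(|V|)}$.

In a McNaughton game the condition refers only to a subset $W$ of the positions. In a coloured Muller game it refers to the colours of the positions. Muller games are a special case of both: take $W=V$, or give each position its own colour. Hence our lower bounds for Muller games apply to these two classes as well.

**Definition 1.3.** A **finite state strategy** for Player 0 is a tuple $\mathcal M=(Q,q_0,\delta,\lambda)$, where $Q$ is a finite set, $q_0\in Q$, $\delta:Q\times V\to Q$, and $\lambda:Q\times V_0\to V_1$ satisfies $(v,\lambda(q,v))\in E$. A play $v_0,v_1,\ldots$ determines the states $q_{i+1}=\delta(q_i,v_i)$. It is **consistent** with $\mathcal M$ if $v_{i+1}=\lambda(q_i,v_i)$ whenever $v_i\in V_0$. The strategy **wins from** $v$ if Player 0 wins all consistent plays starting at $v$. It is **winning** if it wins from every position.

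The **size** of $\mathcal M$ is $|Q|$. A strategy of size 1 is **memoryless**, and we identify it with a map $f:V_0\to V_1$. Let $\mathrm{mem}(\mathcal G)$ be the least size of a winning strategy in $\mathcal G$, or $\infty$ if there is none.

All algorithms in this paper are deterministic. An algorithm outputs a strategy by writing the tables of $\delta$ and $\lambda$. An algorithm *for games with* $\mathrm{mem}(\mathcal G)=1$ must be correct, and must respect its time bound, only on those games. Logarithms are in base 2.

We use two standard hypotheses on formulas with $N$ variables [9, 10]. The **ETH** says that, for some $\eta>0$, satisfiability of 3-CNF formulas cannot be decided in time $O(2^{\eta N})$. The **Strong ETH** (SETH) says that for every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas cannot be decided in time $O(2^{(1-\eta)N})$. We assume throughout that formulas have no empty or repeated clauses.

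### 1.2. Our lower bounds in light of known results

The table below concerns Muller games. In its last three rows the input is promised to satisfy $\mathrm{mem}(\mathcal G)=1$, and the upper bound comes from trying all memoryless strategies. The constants $0<\varepsilon<1/2$ and $b\ge1$ are arbitrary.

| Task | Upper bound | Our lower bound |
|---|---|---|
| Decide the game | $O(2^{\lvert V\rvert}\lvert V\rvert\lvert E\rvert)$ [11] | |
| Output any finite state winning strategy | $\lvert V\rvert^{(1+o(1))\lvert V\rvert}$ | $(\log\lvert V\rvert)^{(1/2-\varepsilon)\lvert V\rvert}$ (ETH, Theorem 4.3) |
| Output one of size at most $b^{\lvert V\rvert}$ | $\lvert V\rvert^{(1+o(1))\lvert V\rvert}$ | $\lvert V\rvert^{\Omega(\lvert V\rvert)}$ (ETH, Theorem 4.4) |
| Output a memoryless one | $\lvert V\rvert^{(1+o(1))\lvert V\rvert}$ | $\lvert V\rvert^{(1-\varepsilon)\lvert V\rvert}$ (SETH, Theorem 4.5) |

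**1: Strategies of arbitrary size.** Theorem 4.3 is our main result. Under the ETH, it excludes synthesis in time $2^{O(|V|)}\cdot F(\mathrm{mem}(\mathcal G))$ for every function $F$.

Calude et al. [1] and Casares et al. [2] prove lower bounds under the ETH for deciding coloured Muller games and Rabin games. Their bounds are superexponential in the number of colours or pairs. By [11], no lower bound for the decision problem can be superexponential in $|V|$. The bound of Dziembowski, Jurdziński, and Walukiewicz [4] is superexponential in $|V|$, but it concerns games that have no small winning strategy. To our knowledge, Theorem 4.3 is the first superexponential lower bound in $|V|$ for producing a strategy of unrestricted size in games that have a small one.

**2: Strategies of exponential size.** Gelderie and Holtmann [7] develop a method for reducing the memory of strategies. They exhibit games in which a standard construction uses exponentially many states although one state suffices. Ehlers [5] proves that approximating the size of a smallest winning strategy is NP-hard. For Muller games his results exclude constant or polynomial approximations, depending on the size measure. Theorem 4.4 allows the approximation ratio $b^{|V|}$ for any constant $b$. It shows that, under the ETH, exhaustive search is still optimal up to a constant factor in the exponent.

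**3: Memoryless strategies.** Cygan et al. [3] prove under the ETH that the existence of a homomorphism between graphs $G$ and $G'$ on at most $n$ vertices cannot be decided in time $2^{o(n\log n)}$. The case $b=1$ of Theorem 4.4 follows easily from their work. Take the complete bipartite arena whose parts are the vertex sets of $G$ and $G'$. Put a set in $\mathcal F_1$ if its part in $G$ is an edge and its part in $G'$ is not. The memoryless winning strategies are then exactly the homomorphisms. Theorem 4.5 determines the constant in the exponent under the SETH.

This example also shows why the first two results need another idea. In the homomorphism game, Player 0 can fix one edge of $G'$ and switch between its endpoints whenever Player 1 changes position. This wins with $O(|V|)$ states, whether or not a homomorphism exists. We need games in which *every* moderately small winning strategy contains a solution to a hard problem.

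Our construction has three parts.

1. We require Player 0 to visit infinitely often as many positions as Player 1 does. A small strategy that achieves this must act like a memoryless one on a large subcube of $2^{V_0}$. This is the Cube Lemma of Section 2.
2. We have no control over which subcube this is. So we spread a truth assignment over the moves of Player 0 with a linear code, in such a way that any three variables can be read inside any large subcube. This is the Steering Lemma of Section 3.
3. A move of Player 0 carries $\Theta(\log|V|)$ bits. This pays for the redundancy of the code and still leaves room for formulas with $\omega(|V|\log\log|V|)$ variables.

Several ingredients come from earlier work. Counting conditions and the analysis of loops in an automaton appear in the memory and automata lower bounds of [4, 12]. Grouping variables, and guessing how often each value is used, are techniques used in [3]. The code in Lemma 3.1 is of a known kind: it is a binary linear code that is list decodable from erasures [8]. We prove everything we need about it.

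## 2. The notion of a loop and the structure of small winning strategies

In this section we show what a small winning strategy forces on the winning condition. We start with a lemma on automata, and then derive the Cube Lemma from it. Neither lemma uses a complexity assumption.

**Definition 2.1.** Let $Q$ be a finite non-empty set with a transition function $(q,y)\mapsto q\cdot y$ over an alphabet $\Sigma$, extended to words in the usual way. A **loop** at $q$ is a word $w$, possibly empty, with $q\cdot w=q$. Let $\mathcal L(q)$ be the family of all sets $Y\subseteq\Sigma$ such that some loop at $q$ uses exactly the letters of $Y$.

**Lemma 2.2.** *Let $|\Sigma|=n\ge 1$, let $t>0$, and suppose that $|Q|\le n!/t^n$. Then there are a state $q$, a set $Y\in\mathcal L(q)$, and a set $T\subseteq\Sigma\setminus Y$ such that $|T|\ge t$ and $Y\cup\{y\}\in\mathcal L(q)$ for all $y\in T$.*

*Proof.* For an ordering $y_1,\ldots,y_n$ of $\Sigma$, put $Y_i=\{y_1,\ldots,y_i\}$. Say that a state $q$ *serves* the ordering if $Y_0,\ldots,Y_n$ all belong to $\mathcal L(q)$.

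We claim that every ordering is served by some state. Put $K_{n+1}=Q$. For $i=n,\ldots,1$, let $K_i$ be a minimal non-empty subset of $K_{i+1}$ that is closed under the letters of $Y_i$. Such a subset exists because $K_{i+1}$ is closed under these letters. By minimality, every state of $K_i$ reaches every other state of $K_i$ by a word over $Y_i$.

Take $q\in K_1$. For each $i\geq 1$, both $q$ and $q\cdot y_1\cdots y_i$ lie in $K_i$. So the word $y_1\cdots y_i$ extends, by letters of $Y_i$, to a loop at $q$. Thus $Y_i\in\mathcal L(q)$. The empty word gives $Y_0\in\mathcal L(q)$, and the claim is proved.

Now suppose that the conclusion of the lemma fails. In an ordering served by a fixed state $q$, the letters $y_1,\ldots,y_{i-1}$ leave fewer than $t$ choices for $y_i$. Hence each state serves fewer than $t^n$ orderings. This gives $n!<|Q|\,t^n$, a contradiction. ∎

We apply the lemma to the following arena. Let $s\ge1$ and $n=s^2$. The arena $\mathcal A_s$ has
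$$V_0=A_1\cup\dots\cup A_s,\qquad V_1=B_1\cup\dots\cup B_s,\qquad E=(V_0\times V_1)\cup(V_1\times V_0),$$
where the **blocks** $A_j$ and $B_j$ are pairwise disjoint sets of size $s$. For $J\subseteq\{1,\ldots,s\}$ we write $A_J=\bigcup_{j\in J}A_j$ and $B_J=\bigcup_{j\in J}B_j$. A map from a subset of $V_0$ to $V_1$ **respects blocks** if it sends elements of $A_j$ into $B_j$ for every $j$.

**Definition 2.3.** A set $X\subseteq V$ is **balanced** if $|X\cap A_j|=|X\cap B_j|$ for all $j$. A Muller game on $\mathcal A_s$ is **balanced** if $\emptyset\in\mathcal F_0$ and all members of $\mathcal F_0$ are balanced.

**Lemma 2.4 (Cube Lemma).** *Let $t>0$. Suppose that, in a balanced game on $\mathcal A_s$, a strategy of size at most $n!/t^n$ wins from some position. Then there are a set $X\subseteq V$, a set $T\subseteq V_0\setminus X$ with $|T|\ge t$, and a map $g:T\to V_1$ that respects blocks, such that*
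$$X\cup S\cup g(S)\in\mathcal F_0\quad\text{for all } S\subseteq T.$$

*Proof.* Let $(Q,q_0,\delta,\lambda)$ be the strategy, and suppose that it wins from $v$. For $q\in Q$ and $y\in V_0$ put
$$q\cdot y=\delta(\delta(q,y),\lambda(q,y)).$$
This is the change of state during one round, in which Player 1 moves to $y$ and Player 0 replies with $\lambda(q,y)$.

Let $p=\delta(q_0,v)$ if $v\in V_1$, and let $p=q_0\cdot v$ if $v\in V_0$. Then $p$ is the state in which the strategy receives the first move of Player 1. From then on Player 1 can present any infinite word over $V_0$, because all edges are present. Let $Q'$ be the set of states $p\cdot w$, where $w\in V_0^*$.

For a loop $w$ at a state $q\in Q'$, let $\mathsf{Occ}(w)$ consist of the letters of $w$ and the replies made while $w$ is read from $q$. Player 1 can lead the strategy to $q$ and then repeat a non-empty loop forever. Since also $\emptyset\in\mathcal F_0$, any two loops $w,w'$ at $q$ satisfy
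$$\mathsf{Occ}(w)\in\mathcal F_0\qquad\text{and}\qquad \mathsf{Occ}(ww')=\mathsf{Occ}(w)\cup\mathsf{Occ}(w').$$

Apply Lemma 2.2 to $Q'$ and $\Sigma=V_0$ to obtain $q$, $Y$, and $T$. Choose a loop $w$ at $q$ with letter set $Y$. For each $y\in T$, choose a loop $w_y$ at $q$ with letter set $Y\cup\{y\}$. Put $X=\mathsf{Occ}(w)$, so that $X\cap V_0=Y$.

The sets $X$ and $\mathsf{Occ}(ww_y)$ are both balanced. The second contains the first, and $y$ is its only additional position in $V_0$. Therefore
$$\mathsf{Occ}(ww_y)=X\cup\{y,g(y)\}$$
for a position $g(y)$ in the block of $V_1$ that corresponds to the block of $y$.

Finally, let $S\subseteq T$. Concatenate $w$ with all the loops $w_y$ for $y\in S$. The result is a loop at $q$ whose set $\mathsf{Occ}$ is $X\cup S\cup g(S)$. So this set belongs to $\mathcal F_0$. ∎

## 3. Transforming formulas into Muller games

Our goal is to build balanced games in which a cube as in Lemma 2.4 yields a satisfying assignment of a given formula. Throughout this section we fix integers $L\ge4$ and $1\le c\le L$, and put
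$$s=2^L,\qquad n=s^2,\qquad r=n/2^c,\qquad d=\lfloor r/c^2\rfloor .$$
We have $r\ge s\ge L^2\ge c^2$, and so $d\ge1$. All games are played on $\mathcal A_s$, which has $2n$ positions.

Let $\mathbb F$ be the field with $s$ elements. Let $H\subseteq\mathbb F$ be a subspace of dimension $c$ over $\mathbb F_2$. We regard $H^d$ as a vector space of dimension $cd$ over $\mathbb F_2$. All spans, dimensions, and codimensions below are taken over $\mathbb F_2$.

### 3.1. Steering Lemma

We first attach a vector to each position of Player 0, so that every large set of positions spans almost all of $H^d$. The proof uses the method of conditional expectations.

**Lemma 3.1.** *In time $2^{O(n)}$ one can compute a map $a:V_0\to H^d$ with the following property. For every $T\subseteq V_0$ with $|T|\ge3r$, the span of $\{a(y)\mid y\in T\}$ has codimension at most $c-1$ in $H^d$.*

*Proof.* A subspace of codimension $c$ is the kernel of a binary $c\times cd$ matrix. So there are at most $2^{c^2d}\le2^r$ such subspaces.

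We choose the vectors $a(y)$ one at a time. For a subspace $Z$ of codimension $c$, let $\nu(Z)$ be the number of positions processed so far whose vectors lie in $Z$. Put $\Phi=\sum_Z2^{\nu(Z)}$. Initially $\Phi\le2^r$.

A uniformly random vector lies in a given $Z$ with probability $2^{-c}$. So some choice of the next vector multiplies $\Phi$ by at most $1+2^{-c}$. We find it by trying all $2^{cd}\le 2^r$ vectors. The whole process takes time $2^{O(n)}$, and at its end
$$\Phi\le2^r(1+2^{-c})^n\le2^re^r<2^{3r}.$$
Thus $\nu(Z)<3r$ for every $Z$. Every subspace of codimension at least $c$ lies in some $Z$, and the lemma follows. ∎

Fix this map $a$. For $S\subseteq V_0$ write $\alpha(S)=\sum_{y\in S}a(y)$. A vector of $H^d$ **points to** $i\in\{1,\ldots,d\}$ if its $i$th entry is non-zero and all its other entries are zero.

In the next lemma the set $Y$ is fixed, and only elements of $T$ can be added to it. The vector $\alpha(Y)$ need not lie in the span of the vectors of $T$. We deal with this by leaving out some of the blocks.

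**Lemma 3.2 (Steering Lemma).** *Let $Y,T\subseteq V_0$ be disjoint, with $|T|\ge12c^2r$. Then there are pairwise disjoint sets $J_1,J_2,J_3\subseteq\{1,\ldots,s\}$ with the following property. For all $u\in\{1,2,3\}$ and $i\in\{1,\ldots,d\}$ there is a set $S_{u,i}\subseteq T\cap A_{J_u}$ such that $\alpha((Y\cap A_{J_u})\cup S_{u,i})$ points to $i$.*

*Proof.* Scan the indices $1,\ldots,s$ and collect them into *bundles*. Close the current bundle $P$ as soon as $|T\cap A_P|\ge3r$. A closed bundle accounts for fewer than $3r+s\le4r$ elements of $T$, and fewer than $3r$ elements remain at the end. Hence at least $3c^2$ bundles are closed. Form three disjoint families of $c^2$ closed bundles each. We construct one set $J_u$ from each family.

Fix one of the families. For a non-empty subfamily $\mathcal I$, let $Z(\mathcal I)$ be the span of all vectors $a(y)$ with $y\in T\cap A_P$ and $P\in\mathcal I$. Let $\kappa(\mathcal I)$ be its codimension. By Lemma 3.1 we have $\kappa(\mathcal I)\le c-1$.

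Choose a non-empty $\mathcal I$ that maximises
$$|\mathcal I|+c\cdot\kappa(\mathcal I),$$
and put $Z=Z(\mathcal I)$. The whole family shows that the maximum is at least $c^2$. Therefore $|\mathcal I|\ge c^2-c(c-1)=c$.

Consider the images of the vectors $\alpha(Y\cap A_P)$, for $P\in\mathcal I$, in the quotient $H^d/Z$. This quotient has dimension at most $c-1$. Choosing a basis among the images, we see that the sum of all of them equals the sum of at most $c-1$ of them. Remove the corresponding bundles from $\mathcal I$. The remaining family $\mathcal I'$ is non-empty, and
$$\sum_{P\in\mathcal I'}\alpha(Y\cap A_P)\in Z.$$
Moreover, $Z(\mathcal I')=Z$. Otherwise $\kappa(\mathcal I')\ge\kappa(\mathcal I)+1$, while $|\mathcal I'|\ge|\mathcal I|-(c-1)$, and this contradicts the choice of $\mathcal I$.

Let $J$ be the union of the bundles in $\mathcal I'$. As $S$ ranges over the subsets of $T\cap A_J$, the vector $\alpha(S)$ ranges over $Z$. We also have $\alpha(Y\cap A_J)\in Z$. So the vector
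$$\alpha((Y\cap A_J)\cup S)=\alpha(Y\cap A_J)+\alpha(S)$$
takes every value in $Z$.

The vectors of $H^d$ that vanish outside the $i$th entry form a subspace of dimension $c$. Since $Z$ has codimension at most $c-1$, it contains a non-zero vector of this subspace. That vector points to $i$. ∎

### 3.2. The games

Let $\varphi$ be a 3-CNF formula with at most $dL$ variables. Add unused variables if necessary, and divide the variables into $d$ **groups** of size $L$. We identify the assignments to one group with the elements of $\mathbb F$. An assignment to all variables is then a vector $x\in\mathbb F^d$.

A **labelling** is a map $\ell:V_1\to\mathbb F$. Fix linear orders on $\mathbb F$ and on each block $B_j$. A labelling is **sorted** if it is non-decreasing on each block. The number of sorted labellings is
$$\binom{2s-1}{s}^s\le4^n.$$

**Definition 3.3.** Fix a labelling $\ell$. A set $X\subseteq V$ **reads** the value $\xi\in\mathbb F$ for group $i$ **through** $J\subseteq\{1,\ldots,s\}$ if the vector $\alpha(X\cap A_J)$ points to $i$ and its $i$th entry $h$ satisfies
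$$\sum_{z\in X\cap B_J}\ell(z)=h\,\xi .$$
The set $X$ **reads** $\xi$ for group $i$ if it does so through some $J$.

The Muller game $\mathcal G(\varphi,\ell)$ is played on $\mathcal A_s$. A set $X$ belongs to $\mathcal F_0$ if and only if the following three conditions hold:

1. $X$ is balanced.
2. $X$ reads at most one value for each group.
3. No clause of $\varphi$ has all its literals set to false by the values that $X$ reads.

The empty set reads nothing, so this game is balanced.

For fixed $X$, $i$, $h$, and $\xi$, the existence of a suitable $J$ amounts to the solvability of a linear system over $\mathbb F_2$ with $s$ unknowns. Thus, given $a$, $\ell$, and $\varphi$, membership in $\mathcal F_0$ can be tested in time polynomial in $n$. In particular, the game can be written out in time $2^{O(n)}$.

**Lemma 3.4.** *If $\varphi$ is satisfiable, then $\mathrm{mem}(\mathcal G(\varphi,\ell))=1$ for some sorted labelling $\ell$.*

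*Proof.* Let $x\in\mathbb F^d$ satisfy $\varphi$. For $v\in H^d$ write $\langle v,x\rangle=\sum_iv_ix_i$. On each block $B_j$, let $\ell$ list the $s$ values $\langle a(y),x\rangle$, $y\in A_j$, in non-decreasing order and with repetitions. Then $\ell$ is sorted, and there is a bijection $f:V_0\to V_1$ that respects blocks and satisfies
$$\ell(f(y))=\langle a(y),x\rangle\quad\text{for all }y\in V_0.$$

Consider a play consistent with the memoryless strategy $f$. Its infinity set has the form $X=Y\cup f(Y)$ with $Y\subseteq V_0$. This set is balanced. For every $J$ we have
$$\sum_{z\in X\cap B_J}\ell(z)=\sum_{y\in Y\cap A_J}\ell(f(y))=\langle\alpha(X\cap A_J),x\rangle .$$
So if $X$ reads $\xi$ for group $i$, then $h\xi=hx_i$ for some $h\ne0$, and hence $\xi=x_i$. Conditions 2 and 3 follow, because $x$ satisfies $\varphi$. Thus $f$ is winning. ∎

Put
$$\mu=\left(\frac{2^c}{33c^2}\right)^{n}.$$

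**Lemma 3.5.** *Let $\ell$ be any labelling. If a strategy of size at most $\mu$ wins $\mathcal G(\varphi,\ell)$ from some position, then $\varphi$ is satisfiable.*

*Proof.* Let $t=12c^2r$. Since $n!\ge(n/e)^n$ and $12e<33$, we have $n!/t^n\ge\mu$. So the Cube Lemma provides $X$, $T$, and $g$. Write $X[S]=X\cup S\cup g(S)$ for $S\subseteq T$. All these sets belong to $\mathcal F_0$.

Apply the Steering Lemma to $Y=X\cap V_0$ and $T$, and obtain the sets $J_u$ and $S_{u,i}$. The vector $\alpha(X[S_{u,i}]\cap A_{J_u})$ points to $i$. Its $i$th entry is invertible in $\mathbb F$. Hence $X[S_{u,i}]$ reads a value $x_{u,i}$ for group $i$ through $J_u$.

Since $g$ respects blocks, the intersection of $X[S]$ with $A_{J_u}\cup B_{J_u}$ depends only on $S\cap A_{J_u}$. The sets $J_1,J_2,J_3$ are pairwise disjoint. It follows that, for any three indices $i_1,i_2,i_3$, the single set
$$X[S_{1,i_1}\cup S_{2,i_2}\cup S_{3,i_3}]\in\mathcal F_0$$
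reads $x_{u,i_u}$ for group $i_u$, for each $u\in\{1,2,3\}$.

First take $i_1=i_2=i_3=i$. Condition 2 gives $x_{1,i}=x_{2,i}=x_{3,i}$. Call this common value $x_i$.

Next take any clause of $\varphi$, and choose $i_1,i_2,i_3$ so that these groups contain all its variables. Condition 3 shows that $x=(x_1,\ldots,x_d)$ satisfies the clause. Hence $x$ satisfies $\varphi$. ∎

Write
$$\mathrm{cap}(L,c)=L\left\lfloor\frac{4^L}{c^22^c}\right\rfloor$$
for the number $dL$ of variables that the construction accommodates. Lemmas 3.1, 3.4, and 3.5 give the following unconditional result.

**Theorem 3.6.** *Let $L\ge4$, $1\le c\le L$, and $n=4^L$. Given a 3-CNF formula $\varphi$ with at most $\mathrm{cap}(L,c)$ variables, one can compute in time $2^{O(n)}$ a list of at most $4^n$ Muller games, each with $2n$ positions, such that:*

1. *If $\varphi$ is satisfiable, then some game in the list has a memoryless winning strategy.*
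2. *If $\varphi$ is unsatisfiable, then in every game of the list, every finite state strategy that wins from some position has size greater than $(2^c/(33c^2))^n$.*

*The constant in the time bound does not depend on $c$.* ∎

## 4. Lower bounds for the synthesis problem

We now derive the bounds announced in Section 1.2. A synthesis algorithm may behave arbitrarily on games that violate its promise, so we need to check its output. The following lemma is standard.

**Lemma 4.1.** *Given a Muller game and a strategy of size $m$, one can check in time $2^{O(|V|)}m^{O(1)}$ whether the strategy is winning.*

*Proof.* Form the graph on $Q\times V$ whose edges are the steps consistent with the strategy. Keep only the nodes reachable from $\{q_0\}\times V$. For $X\subseteq V$, restrict this graph to the nodes whose positions lie in $X$.

If a consistent play has infinity set $X$, then the nodes that it visits infinitely often lie in one strongly connected component of the restricted graph. This component contains an edge, and its set of positions is exactly $X$. Conversely, any such component gives a consistent play with infinity set $X$. So it suffices to look for such a component for each $X\in\mathcal F_1$. ∎

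There are at most $|V|^{|V|}$ memoryless strategies. Hence, if $\mathrm{mem}(\mathcal G)=1$, exhaustive search finds a memoryless winning strategy in time $|V|^{|V|}2^{O(|V|)}$.

### 4.1. Applications to Muller, McNaughton, and coloured Muller games

We state the results for Muller games. As noted in Section 1.1, they carry over to the other two classes.

**Lemma 4.2.** *Let $L$, $c$, $n$, and $\varphi$ be as in Theorem 3.6, and let $\mu=(2^c/(33c^2))^n$. Suppose that an algorithm, on every Muller game with $2n$ positions and $\mathrm{mem}(\mathcal G)=1$, outputs within $\tau$ steps a winning strategy of size at most $\mu$. Then, given $\tau$, the satisfiability of $\varphi$ can be decided in time $2^{O(n)}\tau^{O(1)}$. The exponent of $\tau$ is an absolute constant.*

*Proof.* Run the algorithm for $\tau$ steps on each game in the list of Theorem 3.6. Accept if some run outputs a strategy that has size at most $\mu$ and passes the check of Lemma 4.1. By Part 1 of the theorem we accept every satisfiable formula. By Part 2 we accept no unsatisfiable formula. Each output has size at most $\tau$, which gives the time bound. ∎

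**Theorem 4.3.** *Assume the ETH, and let $0<\varepsilon<1/2$. For Muller games with $\mathrm{mem}(\mathcal G)=1$ we have the following:*

1. *No algorithm outputs a winning strategy of size at most $(\log|V|)^{(1/2-\varepsilon)|V|}$ in time $2^{O(|V|\log\log|V|)}$.*
2. *No algorithm outputs a finite state winning strategy, of any size, in time $O((\log|V|)^{(1/2-\varepsilon)|V|})$. In particular, no algorithm does so in time $2^{O(|V|)}$.*

*Proof.* For Part 1, suppose that such an algorithm exists. By decreasing $\varepsilon$ we may assume that it is rational. For $L\ge4$ put $c_L=\lceil(1-\varepsilon)\log L\rceil$. For all large $L$ we have $c_L\le\log L$ and $L^{1-\varepsilon}\le2^{c_L}\le2L^{1-\varepsilon}$. Therefore
$$\mathrm{cap}(L,c_L)\ge\frac{L\,4^L}{2c_L^2\,2^{c_L}}\ge\frac{4^LL^{\varepsilon}}{4\log^2L}.$$

Let $\varphi$ be a 3-CNF formula with $N$ variables, where $N$ is large. Take the least $L\ge4$ with $\mathrm{cap}(L,c_L)\ge N$, and put $c=c_L$ and $n=4^L$. The value $L$ tends to infinity with $N$. By minimality,
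$$N>\mathrm{cap}(L-1,c_{L-1})=\Omega\!\left(\frac{nL^{\varepsilon}}{\log^2L}\right),$$
and so $n\log L=o(N)$.

The games of Theorem 3.6 have $|V|=2n$ and $\log|V|=2L+1$. For large $L$ we get
$$(\log|V|)^{(1/2-\varepsilon)|V|}=(2L+1)^{(1-2\varepsilon)n}\le\left(\frac{L^{1-\varepsilon}}{33\log^2L}\right)^n\le\mu .$$
Thus Lemma 4.2 applies with $\tau=2^{O(n\log L)}$. It decides the satisfiability of $\varphi$ in time $2^{O(n\log L)}=2^{o(N)}$. This contradicts the ETH.

For Part 2, the size of the output is bounded by the running time. So on all sufficiently large games, an algorithm as in Part 2 outputs a strategy of size at most $(\log|V|)^{(1/2-\varepsilon/2)|V|}$. The proof of Part 1 uses only large games, and hence applies with $\varepsilon/2$ in place of $\varepsilon$. ∎

Part 1 also limits strategies that are described succinctly. Suppose that the states are bit strings of length at most $(1/2-\varepsilon)|V|\log\log|V|$, and that $\delta$ and $\lambda$ are given by Boolean circuits. If such circuits could be produced in time $2^{O(|V|)}$, then their tables could be written out in time $2^{O(|V|\log\log|V|)}$, contrary to Part 1. Our results do not restrict succinct descriptions that use more bits of memory.

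Next we keep $c$ constant. This gives a bound that matches exhaustive search.

**Theorem 4.4.** *Assume the ETH. For every $b\ge1$ there is a $\gamma>0$ such that no algorithm for Muller games with $\mathrm{mem}(\mathcal G)=1$ outputs a winning strategy of size at most $b^{|V|}$ in time $O(|V|^{\gamma|V|})$.*

*Proof.* Fix $c$ with $2^c/(33c^2)\ge b^2$. Given a 3-CNF formula with $N$ variables, take the least $L\ge\max\{4,c\}$ with $\mathrm{cap}(L,c)\ge N$. Put $n=4^L$. For large $N$, minimality gives
$$N>\frac{(L-1)\,4^{L-1}}{2c^2\,2^c}.$$
So the games of Theorem 3.6 satisfy $|V|\log|V|=2n(2L+1)\le KN$, where $K$ depends only on $b$. In particular, $n=o(N)$. We also have $b^{|V|}=b^{2n}\le\mu$.

By Lemma 4.2, an algorithm as in the statement decides satisfiability in time $2^{O(\gamma KN)+o(N)}$, where the hidden constant is absolute. For small enough $\gamma$ this contradicts the ETH. ∎

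### 4.2. Memoryless strategies in Streett, Rabin, and KL games

When the output itself must be memoryless, a direct reduction determines the constant in the exponent. We use the Sparsification Lemma of Impagliazzo, Paturi, and Zane in the following form [9, 10].

*For all $k$ and $\eta>0$ there is a constant $\Delta$ with this property. Every $k$-CNF formula with $N$ variables can be rewritten, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas over the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

**Theorem 4.5.** *Assume the SETH, and let $0<\varepsilon<1$. No algorithm for Streett games with $\mathrm{mem}(\mathcal G)=1$ outputs a memoryless winning strategy in time $|V|^{(1-\varepsilon)|V|}\,|\mathcal G|^{O(1)}$. The same holds for Muller games.*

*Proof.* Fix $k$ and apply the Sparsification Lemma with $\eta=\varepsilon/3$. Let $\varphi$ be one of the resulting formulas, with $N$ variables, where $N$ is large.

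Put $L=\lfloor\log N-3\log\log N\rfloor$. Divide the variables into $\lceil N/L\rceil$ groups of size $L$, padding the last group with unused variables. Each group shares clauses with at most $k\Delta L$ other groups. So a greedy colouring partitions the groups into non-empty classes $A_1,\ldots,A_m$, with $m\le k\Delta L+1$, such that no clause meets two groups of the same class.

The positions of Player 0 are the groups. The positions of Player 1 are the elements of the sets $B_j=\{j\}\times\{0,1\}^L$, for $1\le j\le m$. The edges are all pairs in $A_j\times B_j$ and in $B_j\times A_{j+1}$, where $A_{m+1}=A_1$. A memoryless strategy $f$ selects a string of $L$ bits for each group, and so it is the same thing as an assignment.

Consider a clause. Let $y_1,\ldots,y_p$ be the groups that it meets, with $y_i\in A_{j_i}$. The indices $j_i$ are distinct. For every choice of $z_1\in B_{j_1},\ldots,z_p\in B_{j_p}$ that falsifies the clause when $z_i$ is assigned to $y_i$, add the Streett pair $(V,R)$, where
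$$R=\bigcup_{i=1}^p\big((A_{j_i}\cup B_{j_i})\setminus\{y_i,z_i\}\big).$$

We claim that $f$ is winning if and only if it satisfies $\varphi$. Every play passes through all the sets $A_j$ and $B_j$ infinitely often. Suppose that a play consistent with $f$ violates the pair above. From some point on it visits only $y_i$ in $A_{j_i}$ and only $z_i$ in $B_{j_i}$. So $f(y_i)=z_i$ for all $i$, and $f$ falsifies the clause. Conversely, if $f$ falsifies a clause, then Player 1 can always choose $y_i$ in $A_{j_i}$. The resulting play violates the pair given by $z_i=f(y_i)$. This proves the claim.

The game has at most $\Delta N2^{kL}=N^{O(1)}$ pairs, and
$$|V|=\lceil N/L\rceil+m2^L=(1+o(1))\,N/\log N .$$
Thus $|V|^{|V|}=2^{(1+o(1))N}$. Both this game and the equivalent Muller game on the same arena can be written out in time $2^{o(N)}$.

Run the supposed algorithm on the game, stop it when its time bound expires, and check whether its output satisfies $\varphi$. This decides the satisfiability of $\varphi$ in time $2^{(1-\varepsilon+o(1))N}$. Doing so for all formulas of the disjunction decides $k$-CNF satisfiability in time $O(2^{(1-\varepsilon/2)N})$. Since $k$ was arbitrary, this contradicts the SETH. ∎

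No such bounds hold for Player 0 in Rabin games, or in KL games, which are a special case of Rabin games. We recall the standard reason. If Player 0 wins a Rabin game from every position, then Player 0 has a memoryless winning strategy [6, 13].

Examine the edges leaving $V_0$ one at a time. Delete an edge if its source has another outgoing edge and Player 0 still wins from every position after the deletion. The final arena has a memoryless winning strategy. This strategy uses every remaining edge of Player 0, since an unused edge would have been deleted when it was examined. So the remaining edges form the strategy. The process makes at most $|E|$ calls to the decision algorithm of [11], and takes time $2^{|V|}|\mathcal G|^{O(1)}$.

## 5. Conclusion

The exponential time algorithms of [11] extend to synthesis for Player 0 in Rabin and KL games. Under the ETH, they do not extend to the synthesis of finite automata in Muller, McNaughton, and coloured Muller games, even when a memoryless winning strategy exists.

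Two questions remain. The first is the exact complexity of synthesis under this promise when the size of the output is unrestricted. Theorem 4.3 gives the exponent $\Omega(|V|\log\log|V|)$, while exhaustive search gives $O(|V|\log|V|)$. Our construction stops at the smaller bound because, once $2^c$ reaches $\log|V|$, it accommodates only $O(|V|)$ variables.

The second question concerns Streett games. The family of winning sets of a Streett condition is closed under unions, and the family of balanced sets is not, so the construction of Section 3 does not apply. We do not know whether a finite state winning strategy can be produced in time $2^{O(|V|)}|\mathcal G|^{O(1)}$ for every Streett game that has a memoryless one.
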